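\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,paralist}

\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{\emph{#1}.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\at}{\mathit{at}}
\newcommand{\init}{\mathit{init}}
\newcommand{\ins}[1]{\langle #1\rangle}
\newcommand{\Cone}{\mathsf{Cone}}
\newcommand{\Far}{\mathsf{Far}}
\newcommand{\Size}{\mathsf{Size}}
\newcommand{\Dir}{\mathsf{Dir}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Probe}{\mathit{Probe}}
\newcommand{\Work}{\mathit{Work}}
\newcommand{\Shrink}{\mathtt{shrink}}
\newcommand{\Above}{\mathtt{above}}
\newcommand{\Step}{\mathtt{step}}
\newcommand{\Chk}{\textbf{check}\ }

\begin{document}

\title{A Smoothness Threshold for Robust Verification of LTL Properties on Bounded Polynomial Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
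\titlerunning{A Smoothness Threshold for Robust LTL Verification}
\institute{}
\maketitle

\begin{abstract}
We ask whether robustness makes LTL verification of bounded polynomial programs decidable, and whether it guarantees the witnesses that template-based methods search for. A perturbation adds an error of $C^s$ norm at most $\eps$ to every assignment and every test. The error may depend on all variables, but it is the same function each time the instruction is executed. The finite control and the unassigned variables stay exact. An instance is robust if no such perturbation changes the verdict.

We show that the answer changes at $s=1$. For $s<1$, robust instances with a given margin $\eps$ are decidable for all of LTL, and the true ones have semialgebraic witnesses. For $1<s\le 2$, and hence for all smoother errors, there is a fixed margin at which robust instances are undecidable for every formula that is not determined by a prefix of fixed length. This covers unreachability and termination, and holds for deterministic cubic programs with a fixed number of variables. For each such formula there is also a non-empty open set of coefficient vectors on which the program is correct but has no polynomial witness of any degree. The proof builds a program that reads a calibration from its input and checks it soundly using its own faulty arithmetic. The case $s=1$ remains open.
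\end{abstract}

\section{Introduction}

\paragraph{Witnesses for LTL} Chatterjee, Goharshady, Goharshady, Karrabi and \v{Z}ikeli\'c~\cite{source} introduced B\"uchi ranking functions as witnesses for linear-time temporal logic (LTL), and gave an algorithm that synthesizes polynomial witnesses for polynomial programs. Their guarantee is conditional on a polynomial witness existing. Since verification is undecidable, some correct programs have none. The value of the guarantee therefore depends on whether these programs are exceptional.

\paragraph{Robustness} A long line of work suggests that they are. On a bounded state space, the usual undecidability proofs store information in the low-order digits of real numbers, and a small error destroys it. If the verdict survives all small errors, then safety can be decided~\cite{franzle,ab,ratschan14}, and there are corresponding results for LTL~\cite{dpr,liu}. This has led to the view that undecidability on bounded domains is an artefact of exact arithmetic.

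\paragraph{Smooth Errors} These results bound only the \emph{size} of an error, which may oscillate arbitrarily fast. An error in the coefficients of a polynomial is different, since its derivatives are small too. To learn whether verification succeeds for generic coefficients, one has to consider such errors. For termination of single linear and affine loops the outcome is positive: Neumann and Tembo~\cite{nt} decide the instances that are robust to coefficient errors, and show that the others have measure zero. We show that nothing similar holds for polynomial programs.

\paragraph{Our Contributions} We measure errors in the $C^s$ norm and consider programs whose variables range over $[-1,1]$. A formula is \emph{bounded} if its truth depends only on a prefix of fixed length.
\begin{compactitem}
\item For $s<1$, LTL verification of robust instances is decidable when the margin is given, and correct robust programs have semialgebraic witnesses (Theorem~\ref{thm:rough}).
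\item For $1<s\le2$, we compile two-counter machines into deterministic cubic programs. Under \emph{every} perturbation below a fixed margin, the program accepts some input if and only if the machine halts (Theorem~\ref{thm:sim}). This is our main result. It follows that robust verification of a formula is decidable only if the formula is bounded (Theorem~\ref{thm:smooth}). Bounded formulas are decidable anyway, so this kind of robustness does not make a single further formula decidable.
\item For every unbounded formula, there is a non-empty open set of coefficient vectors on which the program is correct and has no semialgebraic witness (Theorem~\ref{thm:open}). Thus template-based verification is not complete for generic programs, in the sense of either measure or category.
\end{compactitem}

\paragraph{Scope of the Error Model} Every assignment and every test is faulty, and its error may depend on every variable. In particular, there is no exact copy, constant or comparison. Three things remain exact. The control is a finite automaton. An assignment leaves the other variables untouched. Finally, errors are systematic: an instruction has one error function, wherever the control invokes it. This is what results from perturbing the polynomials in the text of a program with Boolean variables or non-recursive procedures. Our construction uses all three assumptions.

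\paragraph{Idea of the Construction} Each instruction has read-only input variables, called knobs, that adjust its value and slope. Some setting of the knobs cancels all errors to first order at one point, and near that point the program computes accurately. The difficulty is that \emph{every other} setting must be harmless. The program therefore starts with a fixed list of experiments. They do not establish that the errors are small. They establish that the first-order errors have a safe \emph{sign}. The program then computes one-sided bounds while zooming in at a geometric rate. The remaining errors have order $s>1$, so their relative sizes are summable.

\paragraph{Related Works on Robust Decidability} Fr\"anzle~\cite{franzle} and Asarin and Bouajjani~\cite{ab} decide reachability for systems that tolerate noise. Damm, Pinto and Ratschan~\cite{dpr} prove termination of abstraction refinement for LTL on robust discrete-time hybrid systems. Later work treats non-linear hybrid systems~\cite{ratschan14}, control synthesis~\cite{liu}, existence of barrier certificates~\cite{ratschan18} and escape under continuous maps~\cite{neumann}. Theorem~\ref{thm:rough} uses the finite abstraction that is standard in this literature. Its only new ingredient is a way to realize abstract paths by errors that have small H\"older norm and respect our model.

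\paragraph{Related Works on Robust Undecidability} Gra\c{c}a, Campagnolo and Buescu~\cite{gcb} simulate Turing machines in the presence of errors, on an unbounded state space. Cardona, Miranda and Peralta-Salas~\cite{cmp} simulate them on a compact space, with exact dynamics. Henzinger and Raskin~\cite{hr} prove undecidability under a semantics that perturbs the timing of trajectories and not the arithmetic. Franek and Kr\v{c}\'al~\cite{fk} show that one cannot decide \emph{whether} a system of equations is robustly solvable. In our result the state space is bounded, and robustness is promised with a known margin for both verdicts. Encoding counters as exponents is classical, see e.g.~\cite{hkpv}, and the use of one-sided bounds comes from interval arithmetic.

\section{Programs, Perturbations and Witnesses}
\label{sec:prelim}

We write $|\cdot|$ for the maximum norm. We use standard facts about $\omega$-automata~\cite{thomas} and the decidability of real arithmetic~\cite{tarski}.

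\paragraph{Programs} A \emph{program} $P$ has a finite set $\V$ of variables, which range over the cube $C=[-1,1]^\V$, and a finite set of \emph{instructions} of two kinds:
\begin{compactitem}
\item A \emph{test} is a polynomial $g\in\mathbb{Q}[\V]$. It \emph{passes} at $e\in C$ if $g(e)\ge0$, and \emph{fails} otherwise.
\item An \emph{assignment} has the form $v:=p$, where $p\in\mathbb{Q}[\V]$ and $p(C)\subseteq(-1,1)$. It changes only $v$.
\end{compactitem}
There is also a finite set $L$ of locations, an initial location $l_\init$, and a finite set of transitions between locations. A transition carries a guard, which is a Boolean combination of tests, and either an assignment or \textbf{skip}. An instruction may occur on several transitions. For every location and every vector of test outcomes, at least one outgoing guard must hold. The program is \emph{deterministic} if exactly one holds. Such programs are polynomial transition systems in the sense of~\cite{source}.

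\paragraph{Runs and Specifications} A state is a pair $(l,e)\in L\times C$. A \emph{run} is an infinite sequence of successive states starting in $(l_\init,e)$, where the \emph{input} $e\in C$ is arbitrary. The program interprets each atomic proposition as a Boolean combination of tests and predicates $\at(l)$. We write $P\models\varphi$ if every run satisfies the LTL formula $\varphi$. A formula is \emph{bounded} if there is a $k$ such that its truth on every infinite word is determined by the first $k$ letters. For example, $\texttt{G}\,p$, $\texttt{F}\,p$ and $\texttt{G}\,\texttt{F}\,p$ are unbounded.

\begin{definition}[Perturbation]
A function $\zeta\colon C\to\R$ is \emph{$(s,\eps)$-small} if $|\zeta|\le\eps$ and, for all $e,e'\in C$:
\begin{compactitem}
\item in case $0<s<1$, we have $|\zeta(e)-\zeta(e')|\le\eps|e-e'|^s$;
\item in case $1<s\le2$, the function is $C^1$, and for all $v\in\V$ we have $|\partial_v\zeta|\le\eps$ and $|\partial_v\zeta(e)-\partial_v\zeta(e')|\le\eps|e-e'|^{s-1}$.
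\end{compactitem}
An \emph{$(s,\eps)$-perturbation} of $P$ adds an $(s,\eps)$-small function $\zeta_I$ to the polynomial of each instruction $I$, in such a way that assignments still take values in $[-1,1]$.
\end{definition}

\paragraph{Example} Fix a degree $D$. Change all coefficients of all monomials of degree at most $D$ in every instruction, including the coefficients that were zero. If the changes are small enough, the result is a $(2,\eps)$-perturbation.

\paragraph{Robust Verification} The pair $(P,\varphi)$ is \emph{$(s,\eps)$-robust} if either all $(s,\eps)$-perturbations of $P$ satisfy $\varphi$ or none does. The problem \emph{$s$-Robust Verification ($s$-RV)} is as follows. Given $P$, $\varphi$ and a rational margin $\eps>0$, with the promise that $(P,\varphi)$ is $(s,\eps)$-robust, decide whether $P\models\varphi$.

\paragraph{Witnesses} Let $\mathcal D$ be a deterministic B\"uchi automaton (DBW). Following~\cite{source}, a \emph{universal B\"uchi ranking function (UBRF)} is a real function $f$ on the states of $P\times\mathcal D$ with three properties. It is non-negative on initial states. Every step from a state with $f\ge0$ leads to a state with $f\ge0$. If such a step starts in a non-accepting state, it decreases $f$ by at least $1$.

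A \emph{semialgebraic witness} for $\varphi$ is a DBW $\mathcal D$ that accepts only words satisfying $\varphi$, together with a semialgebraic UBRF for $P\times\mathcal D$. Its existence implies $P\models\varphi$. A polynomial UBRF supported by polynomial invariants, as synthesized in~\cite{source}, yields such a witness by setting $f=-1$ outside the invariants.

\section{Decidability under Rough Errors}

Errors of exponent $s<1$ can change their value between neighbouring points of a fine grid. They can therefore imitate any counterexample in a finite abstraction.

\begin{theorem}[Rough Errors, Proof in Appendix~\ref{app:rough}]
\label{thm:rough}
Let $0<s<1$. Then $s$-RV is decidable. Moreover, if $(P,\varphi)$ is $(s,\eps)$-robust for some $\eps>0$ and $P\models\varphi$, then $P$ has a semialgebraic witness for $\varphi$.
\end{theorem}

\section{A Self-calibrating Program for Smooth Errors}
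\label{sec:sim}

A \emph{two-counter machine} is a deterministic machine with counters $c_1,c_2\in\mathbb N$, initially zero. A command increments a counter, or halts, or branches on whether a counter is zero and decrements it if it is not. The set of machines that do not halt is not recursively enumerable~\cite{minsky}.

\begin{theorem}[Robust Simulation]
\label{thm:sim}
There is a fixed set of variables and of instructions of degree at most three with the following property. For each $s\in(1,2]$ there are a rational $\eps_s>0$ and an algorithm that maps a two-counter machine $M$ to a deterministic program $P_M$ over these instructions, with terminal locations \textbf{accept} and \textbf{reject}. In every $(s,\eps_s)$-perturbation of $P_M$:
\begin{compactenum}[(a)]
\item every run accepts or rejects;
\item if $M$ does not halt, then no run accepts;
\item if $M$ halts, then a non-empty open set of inputs is accepted.
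\end{compactenum}
\end{theorem}

Throughout, let $\alpha=s-1$, $N=\lceil5/\alpha\rceil$, $\kappa=1/1000$ and $\eps\le\kappa/4$.

\subsection{The Program}

\paragraph{Variables and Instructions} There are eight \emph{data variables}
\[
X=\{u_1,u_2,u_3,u_4,w,y,z,b\},
\]
whose valuation we denote by $x$. We call $u_1,\dots,u_4,w$ \emph{registers}. Each instruction has a \emph{shape} $\ell$, which is a linear form in $X$, and nine \emph{knobs} of its own, $t_0$ and $(t_v)_{v\in X}$. Knobs are variables that are never assigned. The polynomials of a test and of an assignment are, respectively,
\[
\ell+\kappa\Big(t_0+\sum_{v\in X}t_v v\Big)
\qquad\text{and}\qquad
\ell-\frac{\ell^3}{2}+\kappa\Big(t_0+\sum_{v\in X}t_v v\Big).
\]
The shape of an assignment will be $0$, a variable, or one eighth of a variable. The cubic term only serves to keep its value within $[-0.6,0.6]$.

We denote an instruction of shape $\ell$ by $\ins{\ell+\beta}$. The label $\beta$ does \emph{not} occur in the polynomial. It records the offset that a good input will supply through the knobs, up to scaling. Different labels give different instructions. Some labels contain a formal symbol $R$. For a vector $\beta$, the statement $x:=\ins{\beta}$ executes $v:=\ins{\beta_v}$ for all $v\in X$ in turn.

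\paragraph{Tests} The \emph{coarse} tests are
\begin{align*}
\Cone_{v,v'}&=\ins{2v-v'+5}\quad(v,v'\in X,\text{ possibly equal}),\\
\Far&=\ins{w-4b-19},\\
\Size&=\ins{16(u_1+u_2+u_3+u_4)-w-y-z-b-3},\\
\Dir&=\ins{\textstyle\sum_{v\in X}v+1}.
\end{align*}
A \emph{link} is one of the triples $(v,y,1)$ with $v\in\{u_1,\dots,u_4,w,z\}$, or the triple $(y,z,1/8)$. The \emph{fine} tests are $\Pos_v=\ins{v}$ for $v\in X$, and two tests for each link $(v,v',\mu)$:
\[
[v\ge\mu v']=\ins{v-\mu v'},\qquad [v\le\mu v']=\ins{\mu v'-v}.
\]
The condition $\Probe$ says that all $\Cone$ tests pass and $\Size$ fails. The condition $\Work$ says that $\Far$, $\Size$ and all $\Pos_v$ pass. To \emph{require} a condition is to reject if it is false. The statement \Chk$g$ requires that $\Work$ holds and $g$ passes.

\paragraph{Calibration} We use fifteen \emph{directions} $\nu\in\R^X$, each with a set $T_\nu$ of fine tests. Write $\mathbf e_v$ for the unit vector of $v$.
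\begin{compactitem}
\item For $v\in X$, take $\nu=\mathbf e_v$ and all fine tests whose shape does not involve $v$.
\item For a link $(v,v',\mu)$, take $\nu=(\mu\mathbf e_v+\mathbf e_{v'})/(1+\mu)$ and the two tests of the link.
\end{compactitem}
The coordinates of $\nu$ sum to $1$, and the shapes in $T_\nu$ vanish on $\nu$. The program starts with the following steps.
\begin{compactenum}
\item Execute $x:=\ins{(-6,\dots,-6)}$. Require that $\Far$ and all $\Cone$ tests fail.
\item Execute $x:=\ins{0}$. Require $\Probe$, and that all fine tests fail.
\item For each direction $\nu$:
\begin{compactenum}[(i)]
\item Execute $x:=\ins{-2\nu}$. Require $\Probe$, that $\Dir$ fails, and that all tests in $T_\nu$ pass.
\item Execute $v:=\ins{0}$ for those $v$ with $\nu_v\ne0$. Require $\Probe$, that $\Dir$ passes, and that all tests in $T_\nu$ fail.
\end{compactenum}
\end{compactenum}

\paragraph{Arithmetic} The procedure $\Shrink$ divides a register by about $8$. It rounds $u_r$ down and $w$ up:
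\[
\begin{array}{ll@{\qquad}ll}
\multicolumn{2}{l}{\Shrink(u_r):}&\multicolumn{2}{l}{\Shrink(w):}\\
y:=\ins{u_r-1};&\Chk[u_r\ge y]& y:=\ins{w+1};&\Chk[w\le y]\\
z:=\ins{y-1};&\Chk[z\le y]& z:=\ins{y+1};&\Chk[z\ge y]\\
y:=\ins{z/8-1};&\Chk[y\le z/8]& y:=\ins{z/8+1};&\Chk[y\ge z/8]\\
u_r:=\ins{y-1};&\Chk[u_r\le y]& w:=\ins{y+1};&\Chk[w\ge y]
\end{array}
\]
The procedure $\Above(r)$ executes $y:=\ins{w+1}$ and \Chk$[w\le y]$, and then returns the outcome of $[u_r\ge y]$.

For $\Delta\in\{-1,0,1\}^2$, the procedure $\Step(\Delta)$ first shrinks $w$ exactly $N+2$ times. Then, for $i=1,2$, it shrinks $u_{2i-1}$ exactly $N+2-2\Delta_i$ times and $u_{2i}$ exactly $N+2+2\Delta_i$ times. All procedures are unfolded into the finite control.

\paragraph{Simulation} After calibration, the program executes
\[
u_r:=\ins{R-1}\ (r=1,\dots,4);\quad w:=\ins{R+1};\quad y:=\ins{R};\quad z:=\ins{R};\quad b:=\ins{1}.
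\]
It checks $[u_r\le y]$ for all $r$, checks $[w\ge y]$, and calls $\Shrink(w)$ once. It then follows the control of $M$, spending one \emph{round} on each command. Components of $\Delta$ that are not mentioned are $0$.
\begin{compactitem}
\item To increment $c_i$, call $\Step$ with $\Delta_i=1$.
\item To branch on $c_i$, call $\Above(2i)$. If it returns true, call $\Step(0,0)$ and take the zero branch. Otherwise call $\Step$ with $\Delta_i=-1$, require that $\Above(2i-1)$ returns true, and take the non-zero branch.
\item To halt, accept.
\end{compactitem}
Let $n_r$ and $n_w$ count how often $u_r$ and $w$ have been shrunk. Let $c_i$ be the sum of the values $\Delta_i$ used so far. During the rounds, outside the calls of $\Step$, we have
\begin{equation}
\label{eq:counters}
n_w-n_{2i-1}=1+2c_i,\qquad n_w-n_{2i}=1-2c_i.
\end{equation}

\subsection{Soundness and Completeness}

Fix an $(s,\eps)$-perturbation and a run that completes the calibration. The knobs are constant along the run, so we view all tests as functions of $x$. Let $a$ and $o$ be the values of $x$ after Steps~1 and~2. The \emph{probe points} are $o$ and the values of $x$ after each Step~3(i) and~3(ii). A \emph{work point} is a value of $x$ at which $\Work$ holds.

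The first lemma says that the calibration took place on a scale that is at most a constant times the scale of the computation.

\begin{lemma}[Locality, Proof in Appendix~\ref{app:local}]
\label{lem:local}
For every work point $x$ and probe point $p$, we have $0<|o-a|\le16|x-o|$ and $|p-o|\le101|x-o|$.
\end{lemma}

The second lemma says that the two tests of a link refer to one common slope, and that the other variables cannot fool them to first order.

\begin{lemma}[Certified Links, Proof in Appendix~\ref{app:links}]
\label{lem:links}
There is an absolute constant $c$, and for each link $(v,v',\mu)$ there is a number $m$ with $|m-\mu|\le1/50$, such that the following holds at every work point $x$. Put $d=x-o$ and $\theta=\eps|d|^{1+\alpha}$.
\begin{compactenum}[(i)]
\item Every coordinate of $d$ is at least $-c\theta$.
\item If $[v\ge\mu v']$ passes at $x$, then $d_v\ge m\,d_{v'}-c\theta$.
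\item If $[v\le\mu v']$ passes at $x$, then $d_v\le m\,d_{v'}+c\theta$.
\end{compactenum}
\end{lemma}

Every register shrinks at least $N$ times per round, so these errors decay faster than the smallest register. This gives soundness for every setting of the knobs.

\begin{lemma}[Soundness, Proof in Appendix~\ref{app:sound}]
\label{lem:sound}
There is a rational $\eps_s\in(0,\kappa/4]$, depending only on $s$, such that the following holds for $\eps\le\eps_s$. Whenever $\Above(r)$ returns true, we have $n_w\ge n_r$. Moreover, the run has finitely many rounds.
\end{lemma}

\begin{lemma}[Completeness, Proof in Appendix~\ref{app:complete}]
\label{lem:complete}
If $M$ halts, then every $(s,\kappa/4)$-perturbation of $P_M$ accepts all inputs in a neighbourhood of some point of $[-1/2,1/2]^\V$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:sim}]
The calibration and each round have bounded length, so Lemma~\ref{lem:sound} gives~(a). By that lemma and~\eqref{eq:counters}, a zero branch is taken only if $c_i\le0$. A non-zero branch is taken only if $c_i\ge0$ after the decrement. By induction, the run follows the true computation of $M$ until it rejects or accepts. This gives~(b), and Lemma~\ref{lem:complete} gives~(c).\qed
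\end{proof}

\paragraph{Remark} The theorem remains true for any precondition that lies in $C$ and contains a neighbourhood of $[-1/2,1/2]^\V$. So the precondition need not be exact either.

\section{Undecidability and Absence of Witnesses}

The finite control can emit any lasso-shaped word while $P_M$ runs, and can switch to another word when it stops. This transfers Theorem~\ref{thm:sim} to every unbounded formula.

\begin{theorem}[Smooth Errors, Proof in Appendix~\ref{app:ltl}]
\label{thm:smooth}
Let $1<s\le2$ and fix an LTL formula $\varphi$. Then $s$-RV for $\varphi$ is decidable if and only if $\varphi$ is bounded. Undecidability holds for the fixed margin $\eps_s$ and for deterministic programs over the fixed instructions of Theorem~\ref{thm:sim}.
\end{theorem}

Undecidability alone would only show that some programs lack a witness. Here the whole neighbourhood of $P_M$ encodes the same machine, so we obtain a neighbourhood in which \emph{no} program has one.

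\begin{theorem}[An Open Set without Witnesses, Proof in Appendix~\ref{app:ltl}]
\label{thm:open}
For every unbounded formula $\varphi$ there is a deterministic program $P$ of degree at most three such that:
\begin{compactitem}
\item every $(2,\eps_2)$-perturbation of $P$ satisfies $\varphi$;
\item no $(2,\eps_2)$-perturbation of $P$ by polynomials, of any degree and with real coefficients, has a semialgebraic witness for $\varphi$.
\end{compactitem}
In particular, for each $D\ge3$, the space of coefficients of degree-$D$ instructions has a non-empty open subset on which the program is correct and has no polynomial UBRF of any degree.
\end{theorem}

\section{Conclusion}

For bounded polynomial programs with systematic errors, the effect of robustness depends on how the errors are measured. Below one derivative, a known margin makes all of LTL decidable. Above one derivative it makes no unbounded formula decidable, and witnesses can be missing on an open set of programs.

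We have not settled the case $s=1$, nor the models in which unassigned variables drift or each occurrence of an instruction has its own error. Our construction uses a large constant number of knobs, and it would be interesting to know how few suffice.

\begin{thebibliography}{99}

\bibitem{ab} Asarin, E., Bouajjani, A.: Perturbed Turing machines and hybrid systems. In: LICS (2001)

\bibitem{cmp} Cardona, R., Miranda, E., Peralta-Salas, D.: Turing universality of the incompressible Euler equations and a conjecture of Moore. arXiv:2104.04356 (2021)

\bibitem{source} Chatterjee, K., Goharshady, A.K., Goharshady, E.K., Karrabi, M., \v{Z}ikeli\'c, \DJ.: Sound and complete witnesses for template-based verification of LTL properties on polynomial programs. arXiv:2403.05386 (2024)

\bibitem{dpr} Damm, W., Pinto, G., Ratschan, S.: Guaranteed termination in the verification of LTL properties of non-linear robust discrete time hybrid systems. Int. J. Found. Comput. Sci. 18(1) (2007)

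\bibitem{fk} Franek, P., Kr\v{c}\'al, M.: Robust satisfiability of systems of equations. J. ACM 62(4) (2015)

\bibitem{franzle} Fr\"anzle, M.: Analysis of hybrid systems: An ounce of realism can save an infinity of states. In: CSL (1999)

\bibitem{gcb} Gra\c{c}a, D.S., Campagnolo, M.L., Buescu, J.: Computability with polynomial differential equations. Adv. Appl. Math. 40(3) (2008)

\bibitem{hkpv} Henzinger, T.A., Kopke, P.W., Puri, A., Varaiya, P.: What's decidable about hybrid automata? J. Comput. Syst. Sci. 57(1) (1998)

\bibitem{hr} Henzinger, T.A., Raskin, J.F.: Robust undecidability of timed and hybrid systems. In: HSCC (2000)

\bibitem{liu} Liu, J.: Robust abstractions for control synthesis: Completeness via robustness for linear-time properties. In: HSCC (2017)

\bibitem{minsky} Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{neumann} Neumann, E.: Deciding robust instances of an escape problem for dynamical systems in Euclidean space. arXiv:2506.21481 (2025)

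\bibitem{nt} Neumann, E., Tembo, M.: Termination of real linear loops. arXiv:2605.00947 (2026)

\bibitem{ratschan14} Ratschan, S.: Safety verification of non-linear hybrid systems is quasi-decidable. Formal Methods Syst. Des. 44(1) (2014)

\bibitem{ratschan18} Ratschan, S.: Converse theorems for safety and barrier certificates. IEEE Trans. Autom. Control 63(8) (2018)

\bibitem{tarski} Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press (1951)

\bibitem{thomas} Thomas, W.: Languages, automata, and logic. In: Handbook of Formal Languages, vol.~3. Springer (1997)

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:rough}}
\label{app:rough}

\paragraph{The Abstraction} Compute a Lipschitz constant $\Lambda\ge1$ for all instructions on $C$. Partition $[-1,1]$ into intervals of a common length $\delta\le1$, and $C$ into the corresponding product cells. A vector $\sigma$ of test outcomes is \emph{plausible} at a cell centre $k$ if $g(k)\ge-\Lambda\delta$ for the tests that pass in $\sigma$, and $g(k)\le\Lambda\delta$ for those that fail.

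The graph $A_\delta$ has the vertices $(l,k,\sigma)$ with $\sigma$ plausible at $k$. Those with $l=l_\init$ are initial. A transition from $l$ to $l'$ whose guard holds under $\sigma$ gives the following edges out of $(l,k,\sigma)$:
\begin{compactitem}
\item for \textbf{skip}, an edge to $(l',k,\sigma)$;
\item for $v:=p$, an edge to every vertex $(l',k',\sigma')$ such that $k'$ agrees with $k$ outside $v$ and $|k'_v-p(k)|\le\Lambda\delta$.
\end{compactitem}
Every vertex has a successor and determines the atomic propositions. Map a state of $P$ to its location, the centre of its cell and its true test outcomes. This sends steps to edges. Hence $A_\delta\models\varphi$ implies $P\models\varphi$.

\paragraph{Realizing a Counterexample} Let $Q$ be the state set of a B\"uchi automaton for $\neg\varphi$. Let $K$ be the number of triples $(l,\sigma,q)$ with $q\in Q$. It does not depend on $\delta$. Suppose $A_\delta\not\models\varphi$. Then the product of $A_\delta$ with the automaton has an accepting lasso without repeated vertices, so each vertex on it has a unique successor on it.

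Cut each cell into subcubes of side $\delta/K$, and call their centres \emph{sites}. Colour a site by the sum of its indices within the cell, modulo $K$. Identify the colours with the triples $(l,\sigma,q)$. Together with the centre of its cell, each site then names a tuple $(l,k,\sigma,q)$. Every axis-parallel line of sites in a cell contains all colours.

At each site $e$ that names a vertex $(l,k,\sigma,q)$ of the lasso, prescribe errors as follows.
\begin{compactitem}
\item Give a test the error $2\Lambda\delta$ if it passes in $\sigma$, and $-2\Lambda\delta$ otherwise. Since $|e-k|\le\delta/2$, the outcomes at $e$ become $\sigma$.
\item Follow the lasso to its next assignment edge $v:=p$, if there is one. Let $e'$ be the site that agrees with $e$ outside $v$ and names the target of that edge. Give this assignment the error $e'_v-p(e)$. Its absolute value is at most $\delta/2+\Lambda\delta+\Lambda\delta/2\le2\Lambda\delta$.
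\end{compactitem}
Each site names only one tuple, so these prescriptions do not conflict. Extend each prescribed value to a tent function on its subcube, vanishing on the boundary of the subcube. Let the errors be zero elsewhere. Every resulting error $\zeta$ satisfies $|\zeta|\le2\Lambda\delta$ and
\[
|\zeta(e)-\zeta(e')|\le\min(4\Lambda\delta,\,4\Lambda K|e-e'|)\le4\Lambda K\delta^{1-s}|e-e'|^s .
\]
From a site that names the first vertex of the lasso, the perturbed program can follow the lasso forever. So it violates $\varphi$.

\paragraph{The Algorithm} Compute $\delta$ such that $4\Lambda K\delta^{1-s}\le\eps$, and $|p|+2\Lambda\delta\le1$ on $C$ for all assignments. A fixed rational number in $[s,1)$ can be used in place of $s$ here. If $A_\delta\not\models\varphi$, then some $(s,\eps)$-perturbation violates $\varphi$, and so does $P$ by robustness. Thus $P\models\varphi$ if and only if $A_\delta\models\varphi$, which is decidable.

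\paragraph{The Witness} Suppose $A_\delta\models\varphi$. The traces of $A_\delta$ form a closed $\omega$-regular language, so some DBW $\mathcal D$ recognizes them. If $\varphi$ has a DBW, we may use that one instead. In either case every reachable cycle of $A_\delta\times\mathcal D$ contains an accepting vertex. Give unreachable vertices the value $-1$. Give a reachable vertex the largest number of steps that a path from it can take before it first meets an accepting vertex. Pulled back to $P\times\mathcal D$, this function is a UBRF. It is constant on each of finitely many semialgebraic sets.\qed

\section{Proof of Lemma~\ref{lem:local}}
\label{app:local}

Let $\eta=1/100$, so that $8(\kappa+\eps)\le\eta$. An unperturbed test is affine in $x$ once the knobs are fixed. Hence a perturbed test $g$ of shape $\ell=\sum_v\ell_v v$ satisfies
\begin{equation}
\label{eq:grad}
\sum_{v\in X}|\partial_vg(x)-\ell_v|\le\eta,\qquad
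\sum_{v\in X}|\partial_vg(x)-\partial_vg(x')|\le8\eps|x-x'|^\alpha .
\end{equation}
By the first inequality and the mean value theorem,
\begin{equation}
\label{eq:coarse}
g\text{ fails at }p\text{ and passes at }p'\quad\Longrightarrow\quad\ell(p'-p)>-\eta|p'-p|.
\end{equation}

Let $p$ be a probe point and $h=p-a$. The $\Cone$ tests fail at $a$ and pass at $p$, so $h\ne0$. By~\eqref{eq:coarse} for $\Cone_{v,v}$, every $h_v$ exceeds $-\eta|h|$. So some coordinate $h_{v'}$ equals $|h|$. Applying~\eqref{eq:coarse} to $\Cone_{v,v'}$ now gives
\begin{equation}
\label{eq:cone}
|h|/3\le h_v\le|h|\qquad\text{for all }v\in X.
\end{equation}

First take $p=o$, and let $\ell$ be the shape of $\Far$. By~\eqref{eq:cone}, $\ell(h)\le-|h|/3$. As $\Far$ fails at $a$ and passes at $x$,
\[
-\eta\,(|x-o|+|h|)\le\ell(x-a)\le5|x-o|-|h|/3 .
\]
Hence $|o-a|\le16|x-o|$, and so $|x-a|\le17|x-o|$.

Now take any probe point $p$, and let $\ell$ be the shape of $\Size$. By~\eqref{eq:cone}, $\ell(h)\ge17|h|$. As $\Size$ fails at $p$ and passes at $x$,
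\[
-\eta\,(|x-a|+|h|)\le\ell(x-p)\le68|x-a|-17|h| .
\]
Hence $|p-a|\le5|x-a|\le85|x-o|$. Adding $|o-a|$ gives $|p-o|\le101|x-o|$.\qed

\section{Proof of Lemma~\ref{lem:links}}
\label{app:links}

Here and in Appendix~\ref{app:sound}, $c$ denotes positive absolute constants that may change between occurrences.

\paragraph{The Slopes} For a direction $\nu$, let $h$ be the change of $x$ during Step~3(ii). It is non-zero, since test outcomes changed. It vanishes outside the support of $\nu$, since no other variable was assigned. By~\eqref{eq:coarse} for $\Dir$,
\begin{equation}
\label{eq:dir}
\textstyle\sum_v h_v>-\eta|h| .
\end{equation}
So for $\nu=\mathbf e_v$, the vector $h$ is a positive multiple of $\mathbf e_v$.

For a link $(v,v',\mu)$, applying~\eqref{eq:coarse} to both of its tests gives $|h_v-\mu h_{v'}|\le\eta|h|$. Since $\mu\le1$, this implies $|h|\le|h_{v'}|/(1-\eta)$. Define $m=h_v/h_{v'}$. Then $|m-\mu|\le2\eta=1/50$. In particular, $h_v$ and $h_{v'}$ have the same sign, and by~\eqref{eq:dir} they are positive.

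\paragraph{Signs of the Derivatives} Fix a work point $x$. Put $\omega=\eps|d|^\alpha$, so that $\theta=\omega|d|$. Let $g$ be a fine test and $A=\nabla g(o)$. By Lemma~\ref{lem:local}, the point $x$ and all probe points lie within distance $101|d|$ of $o$. For two such points, \eqref{eq:grad} and the mean value theorem give
\begin{equation}
\label{eq:fine}
g\text{ fails at }p\text{ and passes at }p'\quad\Longrightarrow\quad A\cdot(p'-p)\ge-c\omega|p'-p| .
\end{equation}
If $g\in T_\nu$, then $g$ passes before Step~3(ii) and fails after it. So $A\cdot h\le c\omega|h|$. Therefore
\begin{align}
A_k&\le c\omega&&\text{if the shape of $g$ does not involve $k\in X$,}\label{eq:cross}\\
mA_v+A_{v'}&\le c\omega&&\text{if $g$ belongs to the link $(v,v',\mu)$.}\label{eq:along}
\end{align}
Since $g$ fails at $o$, \eqref{eq:fine} also gives
\begin{equation}
\label{eq:pass}
A\cdot d\ge-c\theta\qquad\text{if $g$ passes at $x$.}
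\end{equation}

\paragraph{Part (i)} Let $d_v$ be the least coordinate of $d$, and suppose it is negative. Take $g=\Pos_v$, which passes at $x$. Let $k\ne v$. If $d_k\ge0$, then $A_kd_k\le c\theta$ by~\eqref{eq:cross}. If $d_k<0$, then $A_kd_k\le|A_k||d_v|$. With~\eqref{eq:grad} and~\eqref{eq:pass}, we obtain
\[
-c\theta\le A\cdot d\le(1-\eta)\,d_v+c\theta .
\]
Thus $d_v\ge-c\theta$.

\paragraph{Parts (ii) and (iii)} Suppose that a number $B$ satisfies $|B|\le3$ and $B\le c\omega$. Then $Bd_k\le c\theta$ for every $k$. For $d_k\ge0$ this follows from $B\le c\omega$, and for $d_k<0$ it follows from~(i).

Let $g$ be a test of the link $(v,v',\mu)$ that passes at $x$, and write
\[
A\cdot d=A_v\,(d_v-m\,d_{v'})+(mA_v+A_{v'})\,d_{v'}+\sum_{k\ne v,v'}A_kd_k .
\]
By~\eqref{eq:grad}, \eqref{eq:cross}, \eqref{eq:along} and the observation above, every term except the first is at most $c\theta$. By~\eqref{eq:pass}, $A_v(d_v-m\,d_{v'})\ge-c\theta$. Finally, $A_v$ is within $\eta$ of $1$ for the test $[v\ge\mu v']$, and within $\eta$ of $-1$ for $[v\le\mu v']$.\qed

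\section{Proof of Lemma~\ref{lem:sound}}
\label{app:sound}

\paragraph{Coordinates} For a valuation $x$ with $d=x-o$, put $\xi_y=d_y$. For each link $(v,y,1)$, with slope $m$ from Lemma~\ref{lem:links}, put $\xi_v=d_v/m$. Let $\lambda$ be the product of the slopes of the links $(y,z,1/8)$ and $(z,y,1)$. Then $1/10\le\lambda\le1/6$. Let $U=\max_r\xi_{u_r}$. Since $|d|\le2$, we have $U\le3$.

We claim that, for $\eps$ below an absolute constant, every work point satisfies
\begin{equation}
\label{eq:size}
0<|d|\le100\,U .
\end{equation}
Lemma~\ref{lem:local} gives $d\ne0$. By Lemma~\ref{lem:links}(i), all coordinates of $d$ are at least $-|d|/100$, so one of them equals $|d|$. If it is some $d_{u_r}$, the claim is immediate. Otherwise, apply~\eqref{eq:coarse} to $\Size$, which fails at $o$:
\[
16\sum_r d_{u_r}\ge d_w+d_y+d_z+d_b-\eta|d|\ge0.96\,|d| .
\]
So some $d_{u_r}$ is at least $0.015|d|$, and~\eqref{eq:size} follows.

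By Lemma~\ref{lem:links} and~\eqref{eq:size}, a link test that passes at a work point certifies the inequality that it names. This inequality is read in the coordinates $\xi$, with $\lambda$ in place of $1/8$. It holds up to an additive error $c\eps U^{1+\alpha}$.

\paragraph{One Call} Consider a call that does not reject. Let $U$ be taken before the call, and let primes denote values after it. Chaining the four checks of $\Shrink(u_r)$ gives
\[
\xi'_{u_r}\le\lambda\xi_{u_r}+c\eps\,(U^{1+\alpha}+U'^{\,1+\alpha}).
\]
The other registers are unchanged, so $U'\le U+c\eps(U+U')$. For small $\eps$ this yields $U'\le2U$. The other two procedures do not change $U$. We conclude:
\begin{equation}
\label{eq:calls}
\begin{aligned}
\Shrink(u_r):&\quad\xi'_{u_r}\le\lambda\xi_{u_r}+c\eps U^{1+\alpha},\\
\Shrink(w):&\quad\xi'_w\ge\lambda\xi_w-c\eps U^{1+\alpha},\\
\Above(r)\text{ returns true}:&\quad\xi_{u_r}\ge\xi_w-c\eps U^{1+\alpha}.
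\end{aligned}
\end{equation}

\paragraph{All Calls} Let $S\le2$ be the value of $\xi_y$ at the checks that precede the first call. These checks give $U\le S+c\eps U$, so $0<U\le2S$. They therefore give $\xi_{u_r}\le(1+c\eps)S$ and $\xi_w\ge(1-c\eps)S$. We show by induction over the calls that
\begin{equation}
\label{eq:inv}
\frac{\xi_{u_r}}{S\lambda^{n_r}}\le2\quad(r=1,\dots,4),\qquad\frac{\xi_w}{S\lambda^{n_w}}\ge\frac12 .
\end{equation}

Number the rounds from $0$, and count the initial $\Shrink(w)$ as part of round~$0$. A round has at most $5N+13$ calls of $\Shrink$ and $\Above$. During round $j$, all five exponents lie between $Nj$ and $(N+4)(j+1)$. If~\eqref{eq:inv} holds before a call in round $j$, then $U\le2S\lambda^{Nj}$. Recall that $\alpha N\ge5$. For any exponent $n$ occurring in this round, the error in~\eqref{eq:calls} divided by $S\lambda^n$ is then at most
\[
c\eps\,\lambda^{(1+\alpha)Nj-(N+4)(j+1)}
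=c\eps\,\lambda^{(\alpha N-4)j-(N+4)}
\le c\eps\,10^{N+4}\,6^{-j}.
\]
These bounds are summable over all calls. Choose $\eps_s$, depending only on $N$, so that their sum plus the initial error $c\eps$ is below $1/10$. By~\eqref{eq:calls}, a call worsens a ratio in~\eqref{eq:inv} by at most its bound. So the ratios stay below $1.1$ and above $0.9$, respectively. This completes the induction.

\paragraph{Conclusion} Suppose that $\Above(r)$ returns true while $n_r\ge n_w+1$. By~\eqref{eq:inv} and $\lambda\le1/6$, we have $\xi_{u_r}\le S\lambda^{n_w}/3$. By~\eqref{eq:calls} and~\eqref{eq:inv}, we have $\xi_{u_r}\ge(1/2-1/10)S\lambda^{n_w}$. This is a contradiction.

Finally, a successful check in round $j$ takes place at a work point. There, Lemma~\ref{lem:local}, \eqref{eq:size} and~\eqref{eq:inv} give
\[
0<|o-a|/16\le|d|\le200\,S\lambda^{Nj}.
\]
This is possible for only finitely many $j$.\qed

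\section{Proof of Lemma~\ref{lem:complete}}
\label{app:complete}

\paragraph{Ideal Instructions} Following the halting computation of $M$ takes finitely many calls of $\Shrink$. Give $R$ a value such that $R\,8^{-n}\ge1000$ for every exponent $n$ that occurs. Let $\gamma=1/(18R)$. For an instruction $I=\ins{\ell+\beta}$, define the affine function
\[
I^*=\begin{cases}
\ell-\gamma\,\big(1+\sum_{v\in X}v\big)&\text{if $I$ is a fine test,}\\
\ell+\beta&\text{otherwise.}
\end{cases}
\]
Run $P_M$ with these ideal instructions on $\R^X$, starting from $x=0$. We claim that this run accepts, and that every test it consults has a non-zero value.

\paragraph{The Ideal Calibration} At $(-6,\dots,-6)$, the test $\Far$ and all $\Cone$ tests have value $-1$. The probe points are $0$ and the points $-2\nu$. At these points all $\Cone$ tests are at least $1$, and $\Size$ is at most $-1$. At $-2\nu$, the test $\Dir$ has value $-1$ and the tests in $T_\nu$ have value $\gamma$. At $0$, the test $\Dir$ has value $1$ and all fine tests have value $-\gamma$. So the calibration succeeds.

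\paragraph{The Ideal Simulation} We argue by induction along the run. The procedure $\Shrink$ maps $u_r$ to $u_r/8-9/4$, and $w$ to $w/8+9/4$. So a register with exponent $n$ is always within $3$ of $R\,8^{-n}$. At every check, all data variables are at least $1$ and their sum is below $9R-1$. The $\gamma$-term is therefore at most $1/2$, and all $\Pos_v$ are positive. The shape of every checked link test evaluates to exactly $1$, so these tests are positive too.

Also $\Far=w-23>0$. For $\Size$, let $\bar u=\max_ru_r$. We have $n_w\ge n_1$ at all times, by~\eqref{eq:counters} and because $\Step$ shrinks $w$ first. Hence $w\le\bar u+6$. At a check, $y$ exceeds some register by at most $1$, and $z$ exceeds eight times some register by at most $16$. So $y\le\bar u+7$ and $z\le8\bar u+64$. Since $b=1$, we get $\Size\ge6\bar u-81>0$.

When $\Above(r)$ is called, $n_w-n_r$ is odd. So its final test is positive if $n_w>n_r$, and negative otherwise. By~\eqref{eq:counters}, the run takes the same branches as $M$, and it accepts.

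\paragraph{Tuning the Knobs} Fix a perturbation with errors $\zeta_I$. Write $I'(x,t)$ for the perturbed instruction, where $t$ is the vector of all knobs. Let $\rho>0$ be so small that $\rho|I^*(0)|\le\kappa/4$ for all $I$. We look for $t$ such that
\begin{equation}
\label{eq:tune}
I'(0,t)=\rho\,I^*(0)\quad\text{and}\quad\nabla_xI'(0,t)=\nabla I^*\qquad\text{for all }I.
\end{equation}
This system has the form $\kappa t+J(t)=\tau$. Here $J(t)$ collects the numbers $\zeta_I(0,t)$ and $\partial_v\zeta_I(0,t)$ for $v\in X$. Each entry of $\tau$ is $0$, $-\gamma$ or some $\rho I^*(0)$. The map $J$ is continuous, and $|J(t)|,|\tau|\le\kappa/4$. So $t\mapsto(\tau-J(t))/\kappa$ maps the cube $|t|\le1/2$ continuously to itself. Brouwer's fixed point theorem gives a solution $t_\rho$ in that cube.

By~\eqref{eq:tune} and the H\"older bound on the derivatives of $\zeta_I$,
\[
\rho^{-1}I'(\rho x,t_\rho)=I^*(x)+O\big(\rho^\alpha|x|^{1+\alpha}+\rho^2|x|^3\big)\qquad\text{for }|\rho x|\le1,
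\]
with an absolute implied constant. As $\rho\to0$, the rescaled instructions thus converge to the ideal ones, uniformly on bounded sets. The ideal run accepts after finitely many steps and consults only non-zero test values. So for small $\rho$, the perturbed run on input $(0,t_\rho)$ takes the same transitions, again with non-zero test values. By continuity, so do the runs on all nearby inputs.\qed

\section{Proofs of Theorems~\ref{thm:smooth} and~\ref{thm:open}}
\label{app:ltl}

\begin{lemma}
\label{lem:words}
If $\varphi$ is unbounded, then there are finite words $\mathbf u,\mathbf v$, with $\mathbf v$ non-empty, and ultimately periodic words $\mathbf w^+,\mathbf w^-$ such that, for all $k\ge0$, the word $\mathbf u\mathbf v^k\mathbf w^+$ satisfies $\varphi$ and the word $\mathbf u\mathbf v^k\mathbf w^-$ does not.
\end{lemma}

\begin{proof}
By compactness, a language that is both open and closed is determined by prefixes of a fixed length. So the language $W$ of either $\varphi$ or $\neg\varphi$ is not closed. Its closure minus $W$ is a non-empty $\omega$-regular language, and hence contains a word $\mathbf u\mathbf v^\omega$.

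Take a deterministic parity automaton for $W$. Append a power of $\mathbf v$ to $\mathbf u$, and replace $\mathbf v$ by a power, so that $\mathbf v$ loops at the state reached by $\mathbf u$. Since $\mathbf u\mathbf v^\omega$ lies in the closure of $W$, that state accepts some word, and hence an ultimately periodic word $\mathbf w$. For all $k$, we then have $\mathbf u\mathbf v^k\mathbf w\in W$ and $\mathbf u\mathbf v^k\mathbf v^\omega\notin W$. Take $\mathbf w$ and $\mathbf v^\omega$ as $\mathbf w^+$ and $\mathbf w^-$, in the appropriate order.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:smooth}]
If $\varphi$ is bounded, then $P\models\varphi$ can be written as a sentence of real arithmetic, so it is decidable.

Let $\varphi$ be unbounded. We modify only the control of $P_M$ to obtain a program $P_{M,\varphi}$. Label its locations by letters, and interpret each atomic proposition as the corresponding set of locations. The program first spells $\mathbf u$. It then spells one copy of $\mathbf v$ for each transition of $P_M$, padding with \textbf{skip} transitions. It continues with $\mathbf w^+$ when $P_M$ rejects, and with $\mathbf w^-$ when $P_M$ accepts.

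By Theorem~\ref{thm:sim} and Lemma~\ref{lem:words}, each $(s,\eps_s)$-perturbation of $P_{M,\varphi}$ satisfies $\varphi$ if and only if $M$ does not halt. So $(P_{M,\varphi},\varphi)$ is always $(s,\eps_s)$-robust, and deciding these instances would decide whether $M$ halts.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:open}]
Take $s=2$. Let $\mathcal M$ be the set of machines $M$ such that some $(2,\eps_2)$-perturbation of $P_{M,\varphi}$ by polynomials has a semialgebraic witness for $\varphi$.

The set $\mathcal M$ is recursively enumerable. To see this, enumerate a degree bound for the errors, a DBW that accepts only words satisfying $\varphi$, and a formula with free parameters for the graph of $f$. The condition on the DBW is decidable. For each such choice, consider the statement that there are coefficients and parameters for which the errors are $(2,\eps_2)$-small and the formula defines a UBRF. This is a sentence of real arithmetic, so it is decidable too.

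Witnesses are sound, so no machine in $\mathcal M$ halts. The set of all non-halting machines is not recursively enumerable. Hence there is a non-halting machine $M\notin\mathcal M$, and $P=P_{M,\varphi}$ has both required properties. The last statement follows from the example in Section~\ref{sec:prelim}.\qed
\end{proof}

\end{document}
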